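# A One-Inequality Proof of the Query Bound for Classification-Based Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification-based optimization searches for a minimizer by sampling from regions that a classifier labels as good. Yu, Qian, and Hu (2016) bounded its query complexity in terms of the *error-target dependence* and the *shrinking rate*. This paper gives a short proof of their bound that uses no lemmas. One inequality for the sampling distribution is evaluated on two sets, and one conditional expectation completes the argument. The proof does not treat the samples as independent, allows the classification errors to be random, and gives explicit constants. Examples show that the bound is attained and that the conventions implicit in its original statement are necessary.

## Introduction

Many optimization tasks offer no access to the objective except through its values. A common approach to such tasks alternates between learning where the good solutions lie and sampling there. When the learned model is a binary classifier, the approach is called classification-based optimization. Its variants include the sampling-and-classification algorithms (Yu and Qian 2014), RACOS (Yu, Qian, and Hu 2016), sequential versions (Hu, Qian, and Yu 2017; Han et al. 2025), and a multiplicative-weights method (Hashimoto, Yadlowsky, and Duchi 2018).

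The basic guarantee for RACOS-type algorithms is Theorem 1 of (Yu, Qian, and Hu 2016), which builds on the analysis in (Yu and Qian 2014). That analysis first expresses the failure probability through an average success probability. It then estimates the overlap of the classifier with the target region, and finally converts the classification error from one distribution to another. The later papers above prove different bounds, for other algorithms or under other conditions. This paper returns to the 2016 theorem and makes two contributions:

- We prove the theorem directly from the definitions. The overlap estimate and the error conversion become two values of a single inequality, and no formula for the failure probability is needed.
- We determine how the statement must be read. The same proof covers random errors and extends to arbitrary budgets and thresholds. Examples show that the qualifications we make explicit cannot be omitted.

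The next five sections give the background, the statements, the proof, the examples, and the conclusion.

## Background

Let $X\subseteq\mathbb R^n$ be finite, or compact with positive volume, and let $f:X\to\mathbb R$ attain its minimum at $x^*$. All sets and maps are assumed measurable. Write $\mathcal U_A$ for the uniform distribution on $A$, $|A|=\mathcal U_X(A)$ for the relative size of $A$, and $\mathbb I[\cdot]$ for the indicator function. The sublevel set of a threshold $\alpha$ and the target region of an accuracy $\epsilon>0$ are
$$D_\alpha=\{x\mid f(x)\le\alpha\},\qquad D_\epsilon=\{x\mid f(x)-f(x^*)\le\epsilon\}.$$
A classifier $h:X\to\{-1,+1\}$ has positive region $D_h=\{x\mid h(x)=+1\}$. Sampling from this region presupposes $|D_h|>0$.

Algorithm 1 restates the framework of (Yu, Qian, and Hu 2016). The learner may be randomized and, as in that paper, may use the iteration number. One run evaluates $f$ at $m(T+1)\le 2mT$ points. We call $mT$ the *budget*.

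**Algorithm 1** Classification-based optimization

**Input:** objective $f$, a learner, weight $\lambda$, thresholds $\alpha_1>\dots>\alpha_T$, sample size $m$.

1. Draw a batch $S_0$ of $m$ independent points from $\mathcal U_X$.
2. For $t=1,\dots,T$:
   - Label each $x\in S_{t-1}$ positive if $f(x)\le\alpha_t$, and negative otherwise.
   - Form $S_t$ by repeating $m$ times: train a classifier $h_t$ on the labeled batch, and draw one point from $\mathcal D_t=(1-\lambda)\mathcal U_X+\lambda\mathcal U_{D_{h_t}}$.
3. Return the best point $\tilde x$ among all those drawn.

The error region of $h_t$ is the symmetric difference $D_{\alpha_t}\Delta D_{h_t}$, and its generalization error is
$$R_{\mathcal D_t}=\mathcal D_t(D_{\alpha_t}\Delta D_{h_t}).$$
If retraining gives different classifiers within iteration $t$, then $R_{\mathcal D_t}$ denotes the mean of their $m$ errors. We take $0\le\lambda<1$, so that $Q=1/(1-\lambda)$ is defined.

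**DEFINITION 1** (($\epsilon,\delta$)-Query Complexity)
*The $(\epsilon,\delta)$-query complexity of an algorithm on $f$ is the number of evaluations it needs in order to find a point of $D_\epsilon$ with probability at least $1-\delta$.*

## Theoretical Study

The two conditions below are due to (Yu, Qian, and Hu 2016). The first limits how strongly the errors can concentrate on a target region.

**DEFINITION 2** (Error-Target $\theta$-Dependence)
*An algorithm has error-target $\theta$-dependence if, for every $\epsilon>0$, the error region $E=D_{\alpha_t}\Delta D_{h_t}$ of each of its classifiers satisfies*
$$\Big|\,|D_\epsilon\cap E|-|D_\epsilon|\cdot|E|\,\Big|\le\theta|D_\epsilon|.$$

The second limits the size of the positive region.

**DEFINITION 3** ($\gamma$-Shrinking Rate)
*An algorithm has $\gamma$-shrinking rate, where $\gamma>0$, if each of its classifiers satisfies $|D_{h_t}|\le\gamma|D_{\alpha_t}|$.*

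The original definitions take the least such $\theta$ and $\gamma$. Any valid values will serve here.

**THEOREM 1** (Yu, Qian, and Hu 2016, in explicit form)
*Let $0<\delta<1$, and let $\epsilon>0$ satisfy $D_\epsilon\subseteq D_{\alpha_T}$. For an algorithm with error-target $\theta$-dependence and $\gamma$-shrinking rate, put*
$$P=|D_\epsilon|\left((1-\lambda)+\frac{\lambda}{\gamma T}\sum_{t=1}^T\frac{1-Q\cdot R_{\mathcal D_t}-\theta}{|D_{\alpha_t}|}\right),\qquad N=\frac1P\ln\frac1\delta,\tag{1}$$
*with $N=\infty$ if $P\le0$. Then*
$$\Pr\big[\,mT\ge N\ \text{ and }\ \tilde x\notin D_\epsilon\,\big]\le\delta.\tag{2}$$
*In particular, with a budget $N\le mT=O(N)$, the $(\epsilon,\delta)$-query complexity is at most $2mT=O(N)$.*

The quantity $N$ is exactly the expression in the original theorem. We have written out three conventions that the original statement leaves implicit.

- **The thresholds do not cut into the target region.** The proofs of (Yu and Qian 2014, Theorem 2 and Lemma 3) use this inclusion.
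- **The budget is set to match the bound.** The proof of (Yu and Qian 2014, Theorem 1) does so by solving for the total sample size.
- **A nonpositive $P$ gives no bound.** Han et al. (2025) pointed out this possibility for the sequential version.

The examples below show that the $O(N)$ claim is false without either of the first two conventions. The following corollaries give what holds when the conventions are dropped. The first allows any budget.

**COROLLARY 1**
*In the setting of Theorem 1, let $N_0$ be a finite constant with $N\le N_0$ almost surely; if the errors are nonrandom, take $N_0=N$. For any $m$ and $T$, making $\lceil N_0/(mT)\rceil$ independent runs finds a point of $D_\epsilon$ with probability at least $1-\delta$, using at most $2(N_0+mT)$ queries.*

A corresponding term for the training samples appears in Lemma 1 of (Yu, Qian, and Hu 2016). The second corollary allows any thresholds above the minimum and removes negative summands.

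**COROLLARY 2**
*Assume $\alpha_T>f(x^*)$ in place of $D_\epsilon\subseteq D_{\alpha_T}$. Then Theorem 1 and Corollary 1 hold with the $t$-th summand in (1) replaced by*
$$\frac{\max\{0,\ 1-Q\cdot R_{\mathcal D_t}-\theta\}}{\max\{|D_{\alpha_t}|,\ |D_\epsilon|\}}.$$

Theorem 1 is proved next. The corollaries are derived in the appendix.

## The Proof

Number the samples of step 2 by $j=1,\dots,mT$. Let $\mathcal G_j$ be the history just before sample $j$ is drawn, including the classifier $h$ used to draw it. Given $\mathcal G_j$, this sample has distribution $\mathcal D=(1-\lambda)\mathcal U_X+\lambda\mathcal U_{D_h}$. Let $t$ be its iteration, $E=D_{\alpha_t}\Delta D_h$, and $c=\lambda/(\gamma|D_{\alpha_t}|)$.

Since $D_\epsilon\setminus E\subseteq D_{\alpha_t}\setminus E\subseteq D_h$ and $|D_h|\le\gamma|D_{\alpha_t}|$, every $A\subseteq X$ satisfies
$$\mathcal D(A)\ \ge\ (1-\lambda)|A|+c\,|A\cap(D_\epsilon\setminus E)|.\tag{3}$$
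At $A=E$ this says $|E|\le Q\,\mathcal D(E)$. At $A=D_\epsilon$, by Definition 2, it therefore gives
$$\begin{aligned}\mathcal D(D_\epsilon)&\ge|D_\epsilon|\big((1-\lambda)+c\,(1-|E|-\theta)\big)\\&\ge|D_\epsilon|\big((1-\lambda)+c\,(1-Q\,\mathcal D(E)-\theta)\big)=:p_j.\end{aligned}\tag{4}$$
The number $p_j$ is determined by $\mathcal G_j$, and $\sum_jp_j=mTP$ by (1). Put $Z_0=1$ and
$$Z_j=e^{p_1+\dots+p_j}\cdot\mathbb I[\text{samples }1,\dots,j\text{ all miss }D_\epsilon].$$
Because $1-p\le e^{-p}$ for every real $p$,
$$\mathbb E[Z_j\mid\mathcal G_j]\ \le\ Z_{j-1}\,e^{p_j}(1-p_j)\ \le\ Z_{j-1}.\tag{5}$$
Hence $\mathbb E Z_{mT}\le1$. On the event in (2) we have $Z_{mT}=e^{mTP}\ge1/\delta$, so that event has probability at most $\delta$. ∎

### On the Earlier Argument

The 2016 paper defers its proofs to an online appendix, which we have not been able to consult. We therefore compare with the arguments of (Yu and Qian 2014), from which it takes its lemmas. These are the closest written proofs available to us, and they treat the case $\theta=0$.

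| Task | Yu and Qian (2014) | This paper |
|---|---|---|
| Convert the error to $\mathcal U_X$ | Lemma 4: split the error region, compute the density on each part, and integrate | (3) at $A=E$ |
| Bound the success probability | Lemma 3: estimate the numerator and denominator of a ratio | (3) at $A=D_\epsilon$ |
| Combine the samples | Theorem 1: factor the failure probability by independence, expand binomially over the two sampling modes, resum, and average | (5) |

The last row also removes a gap. Each classifier is trained on earlier samples, so the samples are in general dependent and the factorization needs an additional conditioning argument. Inequality (5) already accounts for this dependence, even when the errors, and thus $N$, vary from run to run.

The earlier route is elementary too, and the gain here is economy rather than a new tool. The two facts combined in (3) are both used by Yu and Qian: correctly classified target points lie in $D_h$, and $\mathcal D$ dominates $(1-\lambda)\mathcal U_X$. The process $Z_j$ is the classical exponential supermartingale for dependent events; see (Freedman 1973). Han et al. (2025) already model classification-based sampling as an adapted process. Nedanovski, Nenov, and Pilev (2026) use conditional success probabilities to bound hitting times in differential evolution.

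## Examples

The examples are not needed for the proof. They show that the explicit form of Theorem 1 gives up nothing by its conventions. In the first two, $X=[0,1]$, $f(x)=x$, $\lambda=1/2$, and $D_{h_t}=D_{\alpha_t}$. Thus $\theta=0$, $\gamma=1$, and $R_{\mathcal D_t}=0$.

### On the Thresholds

Take $\epsilon=1/2$, $T=1$, $m=4$, $\delta<e^{-2}$, and $\alpha_1=1/\ln(1/\delta)<\epsilon$. Formula (1) gives $N=4/(1+\alpha_1)$, so $N\le mT\le2N$.

However, every query misses $D_\epsilon$ with conditional probability at least $1/4$. Even with restarts, at least $\log_4(1/\delta)$ queries are needed. This is unbounded as $\delta\to0$, while $N\le4$. The inclusion $D_\epsilon\subseteq D_{\alpha_T}$ therefore cannot be dropped without changing the formula.

### On the Budget

Take an integer $K\ge4$, and let $\epsilon=1/K$, $\delta=1/2$, and $T=2K$. Choose the first $K$ thresholds in $(1/2,1]$ and the last $K$ in $[\epsilon,2\epsilon]$. The last $K$ summands of (1) give $P\ge1/8$, so $N<6$.

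Whatever $m$ is, each of the first $K$ queries succeeds with probability at most $2/K$. By the union bound, success with probability $1/2$ needs at least $K/4=T/8$ queries. Thus $O(N)$ is false for unrestricted budgets, and the term $mT$ in Corollary 1 cannot be deleted.

### On Tightness

Take $X=[0,1]^2$, $f(x)=x_1$, $T=1$, and $0<\epsilon\le\alpha_1=\alpha<1$. Fix $0<\lambda<1$ and $0<\gamma\le1$, and let $D_{h_1}=[0,\alpha]\times[0,\gamma]$. The shrinking rate is $\gamma$, the error region is $E=[0,\alpha]\times(\gamma,1]$, and $QR_{\mathcal D_1}=|E|=\alpha(1-\gamma)$.

As the accuracy varies, the fraction of the target region occupied by $E$ ranges from $\alpha(1-\gamma)$ to $1-\gamma$. Hence $\theta=(1-\alpha)(1-\gamma)$, and so
$$1-QR_{\mathcal D_1}-\theta=\gamma,\qquad P=\epsilon\,(1-\lambda+\lambda/\alpha)=\mathcal D_1(D_\epsilon).$$
Both inequalities in (4) are therefore equalities, and a run fails with probability exactly $(1-\epsilon)^m(1-P)^m$. For fixed $\delta$, with $\epsilon=\alpha^2$ and $\alpha\to0$, the least sufficient budget is $(1+o(1))N$. The condition $mT\ge N$ in (2) thus has the best possible constant.

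## Conclusion

The query bound of Yu, Qian, and Hu follows from one lower bound on the sampling distribution, evaluated on the error region and on the target region, together with one conditional expectation. The proof applies to adaptively trained classifiers with random errors, and its budget condition is asymptotically sharp. Like the original theorem, it takes $\theta$, $\gamma$, and the errors as given. Bounding them for a particular learner is a separate problem.

## Appendix

**Proof of Corollary 1.** Let $k=\lceil N_0/(mT)\rceil$. Replacing $\delta$ by $\delta^{1/k}$ replaces $N$ by $N/k\le mT$. By (2), one run fails with probability at most $\delta^{1/k}$, so $k$ independent runs all fail with probability at most $\delta$. They use at most $2kmT\le2(N_0+mT)$ queries. ∎

**Proof of Corollary 2.** In the proof of Theorem 1, let $W=D_\epsilon\cap D_{\alpha_t}$. This is the target region of accuracy $\min\{\epsilon,\alpha_t-f(x^*)\}>0$, so Definition 2 applies to it. Inequality (3) holds with $W\setminus E$ in place of $D_\epsilon\setminus E$. The same two substitutions, together with $|W\setminus E|\ge0$, give
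$$\mathcal D(D_\epsilon)\ge(1-\lambda)|D_\epsilon|+c\,|W|\max\{0,\ 1-Q\,\mathcal D(E)-\theta\}=:p_j.$$
Sublevel sets are nested, so $|W|/|D_{\alpha_t}|=|D_\epsilon|/\max\{|D_{\alpha_t}|,|D_\epsilon|\}$. Within each iteration, the mean of the positive parts is at least the positive part of the mean. Hence $\sum_jp_j\ge mTP$ for the modified $P$, and the argument with $Z_j$ gives (2). The proof of Corollary 1 uses only (2) and applies unchanged. ∎
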